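\documentclass[11pt]{article}
\usepackage{amsfonts,amsthm,amssymb,amsmath}
\usepackage[margin=1in,a4paper]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}{\mathbf{1}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Leb}{Leb}
\DeclareMathOperator*{\esssup}{ess\,sup}

\begin{document}

\title{A Note on Uniqueness and Non-uniqueness for Many-server Fluid Models with Time-varying Arrivals and Staffing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Long and Zhang proved that the fluid model of the $G_t/GI/n+GI$ queue has a unique solution when service and patience times are independent, the service law is continuous with finite mean, and the patience law is Lipschitz. We allow any joint law of positive service and patience times and any continuous staffing function. A solution always exists. Provided that the arrival function or the patience law is continuous, the solution is unique for all independent laws, and for dependent laws that satisfy local conditions. For bounded patience, one of these is a Dini condition on the dependence among the most patient customers. This condition is optimal: for every non-decreasing modulus that violates it, we construct a model with two solutions. In particular, the theorem of Long and Zhang becomes false if independence alone is dropped.
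\end{abstract}

\emph{Key words: many-server queue, fluid model, time-varying, abandonment, dependence, non-uniqueness}

\section{Introduction}

Fluid models have been a standard approximation for many-server queues with general service and patience times since Whitt \cite{Whitt}. Their use presupposes that the data determine the solution. This has been proved in two formulations, which record either the elapsed or the residual times of the customers. Both assume that a customer's service and patience times are independent.

For elapsed times, Kang and Ramanan \cite{KR} extend the work of Kaspi and Ramanan \cite{KaR} to abandonment, for laws with densities. Walsh Zu\~niga \cite{WZ} admits a general service law and a continuous patience law, under diffuseness conditions on the initial state. Liu and Whitt \cite{LW} admit time-varying staffing, assuming piecewise smooth data and finitely many switches between underload and overload in bounded intervals. Kang and Pang \cite{KP} compare these models.

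For residual times, Zhang \cite{Zhang} treats a constant arrival rate. Long and Zhang \cite[Theorem~2.1]{LZ} prove existence and uniqueness for a time-varying rate, when the service law is continuous with finite mean and the patience law is Lipschitz. Their proof reduces the model to a scalar convolution equation, and the reduction relies on independence.

Under dependence, the service law of the admitted fluid changes with the waiting time. This case is raised in \cite{KR} and posed as an open problem by Moyal and Perry \cite{MP}. Stationary fluid models are studied in \cite{BR,WBP}. More recently, Goldsztajn, Paganini and Ferragut \cite{GPF} obtained fluid limits for a preemptive last-come-first-served system, and Perry and Yu \cite{PY} obtained a diffusion limit for positively dependent exponential times. Section~1.2 of \cite{PY} also reports a transient fluid model given by a uniquely solvable system of partial differential equations. We have not compared hypotheses with that model, and claim no priority for smooth dependent laws.

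This paper considers the first-come-first-served (FCFS) model with time-varying arrivals and staffing, and asks two questions.
\begin{enumerate}
\item How much regularity of the service and patience laws is needed for existence and uniqueness?
\item Can dependence between the two times destroy uniqueness, and how strong must it be to do so?
\end{enumerate}

Section~\ref{sec:model} defines the model and states the main result, Theorem~\ref{thm:main}. Existence needs no regularity of the laws. For continuous arrivals and independent positive times, neither does uniqueness. Thus the distributional assumption of \cite{LZ} can be deleted, and the patience law may have the atoms excluded in \cite{WZ}. The staffing function need only be continuous, and switches between regimes are unrestricted. For dependent times we give local criteria for uniqueness that also admit atomic and singular laws. They are proved in Section~\ref{sec:unique}. Section~\ref{sec:example} shows that the Dini condition among them is an exact threshold in terms of moduli. Uniqueness can fail even with uniform patience, a bounded arrival rate, constant staffing and a continuous service law of bounded support.

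\section{The Fluid Model Tracking Residual Times}
\label{sec:model}

Let $\R_+=[0,\infty)$ and $C_x=(x,\infty]$. For a signed measure $\nu$ on $(0,\infty]$, write $\nu(v)=\nu((0,v])$ and $\|\nu\|_\delta=|\nu|((0,\delta])$. The total variation of a function $f$ on $[0,t]$ is denoted by $\Var_t f$, with the convention that $f=0$ at negative times and that the jump at $0$ is counted.

A customer has patience time $P$ and service time $V$, with an arbitrary joint law on $(0,\infty]^2$ and marginals $F$ and $G$. Put $F^c=1-F$ and $S_F=\inf\{x:F(x)=1\}\in(0,\infty]$. The remaining data are as follows.
\begin{itemize}
\item The cumulative arrival function $E:\R\to\R_+$ is non-decreasing and right-continuous, and $E(-w_0)=0$ for some finite $w_0\le S_F$. As in \cite{LZ}, arrivals at negative times form the initial buffer.
\item The amount $z(t)$ of the fluid initially in service that remains there at time $t$ is finite, non-increasing and right-continuous.
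\item The staffing function $N:\R_+\to\R_+$ is continuous. Services in progress are not interrupted when it decreases.
\end{itemize}

We label the fluid by $u>0$ in order of arrival. Label $u$ arrives at time $a(u)=\inf\{t:E(t)\ge u\}$. If $E$ is continuous, then $a$ is strictly increasing where it is finite.

The fluid carrying a given label is sorted by a \emph{rank} $r\in(0,1)$. Rank $r$ has patience $\phi(r)=\inf\{x:F^c(x)\le r\}$, so that $\phi(r)>x$ if and only if $r<F^c(x)$. Small ranks are the most patient. Let $G_r$ be the conditional law of $V$ given $P=\phi(r)$, and set
\begin{equation}\label{eq:gamma}
\Gamma_y=\int_0^yG_r\,dr,\qquad \bar G_r=\frac{\Gamma_r}{r},\qquad \gamma_\delta(r)=\|G_r-\bar G_r\|_\delta .
\end{equation}
Then $\Gamma_{F^c(x)}=\mathbb P(P>x,\,V\in\cdot)$. The coefficient $\gamma_\delta(r)$ compares the service law at rank $r$ with that of all smaller ranks. It vanishes under independence.

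We use the virtual buffer of \cite{Zhang}, in which fluid stays until its turn comes, even if it has abandoned. A label is discarded at age $S_F$, when none of its fluid is left. Let $B(t)$ be the last label to have left the buffer by time $t$, and let $y(u)$ be the fraction of label $u$ that enters service. Label $u$ leaves at time $\tau(u)=\inf\{t\ge0:B(t)\ge u\}$, having waited $w(u)=\tau(u)-a(u)$.

\begin{definition}[The fluid model]\label{def:model}
A solution is a pair $(B,y)$ with the following properties. The function $B$ is non-decreasing and right-continuous, with
\begin{equation}\label{eq:B}
E(t-S_F)\le B(t)\le E(t),\qquad t\ge0.
\end{equation}
The function $y$ is measurable, vanishes where $\tau=\infty$, and elsewhere satisfies
\begin{equation}\label{eq:y}
F^c(w(u))\le y(u)\le F^c(w(u)-).
\end{equation}
The measures of residual patience and service times are given by
\begin{align}
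\mathcal R(t)(C_x)&=\int_{B(t)}^{E(t)}F^c(x+t-a(u))\,du, &&x\in\R,\label{eq:R}\\
\mathcal Z(t)(C_x)&=z(x+t)+\int_0^{B(t)}\Gamma_{y(u)}(C_{x+t-\tau(u)})\,du, &&x\in\R_+.\label{eq:Z}
\end{align}
Finally, $Q(t)=\mathcal R(t)(C_0)$ and $Z(t)=\mathcal Z(t)(C_0)$ satisfy
\begin{align}
Z(t)&\ge N(t) &&\text{whenever }Q(t)>0,\label{eq:nonidle}\\
Z(\tau(u))&\le N(\tau(u)) &&\text{for a.e. $u$ with }y(u)>0.\label{eq:cap}
\end{align}
Two solutions are identified if they have the same $B$ and their $y$ agree a.e.
\end{definition}

The interval in \eqref{eq:y} matters only at atoms of $F$. For example, in an overloaded system with deterministic patience, the waiting time settles at the patience time, and the available capacity determines the admitted fraction.

\begin{definition}[Regular waiting times]\label{def:regular}
A finite $x\in[0,S_F]$ is \emph{regular} if one of the following holds for some $\delta>0$. Here $U=[x-\delta,x+\delta]$.
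\begin{itemize}
\item[\rm(O)] $x<S_F$, and there is a law $G_*$ on $(0,\infty]$ such that
\[
\int_{\phi^{-1}([p,q])}\|G_r-G_*\|_\delta\,dr\le\rho(q-p)\qquad\text{for all }[p,q]\subset U.
\]
Here $\rho$ is an Osgood modulus: it is concave and non-decreasing, vanishes exactly at $0$, and $\int_0^1ds/\rho(s)=\infty$.
\item[\rm(D)] $x>0$, and
\begin{equation}\label{eq:dini}
\esssup_{r\in\phi^{-1}(U)}\gamma_\delta(r)<1,\qquad \int_{\phi^{-1}(U)}\gamma_\delta(r)\,\frac{dr}{r}<\infty .
\end{equation}
\item[\rm(V)] For a.e.\ $r\in(0,1)$, the law $G_r$ has a density $g_r$ on $(0,\delta]$. Extended by zero to $\R$, these densities have total variation at most a constant $M$.
\end{itemize}
\end{definition}

Each condition persists when $\delta$ is decreased. The Dini integral in \eqref{eq:dini} is a restriction only at $x=S_F$, since otherwise $\phi^{-1}(U)$ is bounded away from $0$ for small $\delta$.

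\begin{assumption}\label{ass}
{\rm(i)} At least one of $E$ and $F$ is continuous. {\rm(ii)} Every finite $x\in[0,S_F]$ is regular.
\end{assumption}

Part (i) excludes ties of positive mass. Indeed, suppose that $N\equiv1$, $P\equiv1$, a unit batch arrives at time $0$, and all servers become free at time $1$. Then any fraction of the batch may be admitted.

\subsection{Properties and Analysis}

\paragraph{Preliminary analysis.}
Put $y_t(u)=y(u)\ind\{u\le B(t)\}$ and
\begin{equation}\label{eq:ASK}
A(t)=\int_0^\infty y_t(u)\,du,\qquad S(t)=\int_0^{B(t)}\Gamma_{y(u)}(t-\tau(u))\,du,\qquad K=N-z+S.
\end{equation}
Thus $A(t)$ is the fluid admitted by time $t$, and $S(t)$ is the part of it that has completed service. We have $Z=z+A-S$. By \eqref{eq:B}, $F^c(t-a(u))>0$ for $u>B(t)$, so $Q(t)>0$ if and only if $B(t)<E(t)$. The constraints \eqref{eq:nonidle}--\eqref{eq:cap} are therefore equivalent to the \emph{key relations}
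\begin{align}
A(t)&\ge K(t) &&\text{whenever }B(t)<E(t),\label{eq:key1}\\
A(\tau(u))&\le K(\tau(u)) &&\text{for a.e. $u$ with }y(u)>0.\label{eq:key2}
\end{align}

If $N\equiv1$ and $z(0)\le1$, then $K$ is non-negative and non-decreasing, so \eqref{eq:key2} is equivalent to $Z\le1$. We then have the usual non-idling constraints. In the setting of \cite{LZ}, moreover, $y=F^c(w)$ and $\Gamma_y=yG$, and $B$ is continuous because a jump would overfill the server pool. The substitutions $u=E(s)$ and $u=B(s)$ turn \eqref{eq:R}--\eqref{eq:Z} into the equations of \cite[Definition~2.1]{LZ}.

\paragraph{Existence and uniqueness.}
Our main result is the following. Existence is proved at the end of this section, and uniqueness is Proposition~\ref{pro:unique}.

\begin{theorem}[Existence and uniqueness]\label{thm:main}
For all data as above, the fluid model has a solution. Under Assumption~\ref{ass} the solution, and hence $(\mathcal R,\mathcal Z)$, is unique.
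\end{theorem}

\paragraph{Special cases.}
Regularity is easy to check in the following situations.

\begin{corollary}\label{cor}
Let $E$ or $F$ be continuous. The solution is unique in each of these cases.
\begin{itemize}
\item[\rm(a)] $P$ and $V$ are independent.
\item[\rm(b)] $F$ is locally Lipschitz and $S_F=\infty$.
\item[\rm(c)] $F$ is Lipschitz near $0$, $\esssup_rG_r(\delta)<1/2$ for some $\delta>0$, and either $S_F=\infty$ or $F$ has an atom at $S_F$.
\item[\rm(d)] Condition {\rm(V)} holds.
\end{itemize}
\end{corollary}
\begin{proof}
In case (a), use (O) with $G_*=G$ at $0$, and (D) elsewhere. In case (b), (O) holds everywhere with a linear $\rho$. In case (c), (O) holds at $0$. Condition (D) holds elsewhere, because $\gamma_\delta(r)\le G_r(\delta)+\bar G_r(\delta)$ and an atom at $S_F$ makes $\gamma_\delta$ vanish near $r=0$. Case (d) is immediate.
\end{proof}

The bound on $G_r(\delta)$ in (c) holds for every finite mixture of customer classes within each of which the two times are independent.

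\paragraph{The fluid limit.}
As in \cite{KR,WZ}, we obtain existence from stochastic systems. In system $n$, customers arrive at times $a_1\le a_2\le\cdots$, finitely many by any given time, and some customers are initially in service. The pairs $(P_i,V_i)$ are i.i.d.\ copies of $(P,V)$, independent of the arrival times and the initial residual service times. Put $\tau_0=0$ and
\[
\tau_i=\inf\{t\ge a_i\vee\tau_{i-1}:Z_{i-1}(t)+1\le nN(t)\},
\]
where $Z_{i-1}(t)$ counts those in service at time $t$ among the initial customers and customers $1,\dots,i-1$. Customer $i$ enters service at $\tau_i$ if $P_i>\tau_i-a_i$. This is the FCFS queue with $\lfloor nN(t)\rfloor$ servers. Let $B^n(t)=\#\{i:\tau_i\le t\}/n$. Let $E^n,z^n,Q^n,Z^n$ be the customer counts corresponding to $E,z,Q,Z$, divided by $n$.

\begin{proposition}[Fluid limit]\label{pro:lln}
Let Assumption~\ref{ass} hold. Suppose that $E^n(t)\to E(t)$ and $z^n(t)\to z(t)$ in probability for all $t$ outside a countable set. Then $(Q^n(t),Z^n(t))\to(Q(t),Z(t))$ in probability for all $t>0$ outside a countable set.
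\end{proposition}

\begin{proof}[Proof of existence and of Proposition~\ref{pro:lln}]
Assume at first only the convergence of $E^n$ and $z^n$. We check the hypotheses of Lemma~\ref{lem:closure} for
\[
\Lambda^n(du,dv)=\sum_{i\text{ admitted}}\ind\{i-1<nu\le i\}\,du\,\delta_{V_i}(dv).
\]
Hypothesis (iii) follows from the definition of $\tau_i$. Next, $\tau_i$ is determined by the arrivals, the initial state and the pairs with index below $i$. So the integral of a continuous, compactly supported function against the signed measure in hypothesis (ii) is a sum of $O(n)$ martingale differences of size $O(1/n)$. It tends to $0$ in $L^2$. Using countably many test functions and times, we see that every subsequence has a further subsequence along which (i) and (ii) hold almost surely. The choice $E^n=\lfloor nE\rfloor/n$, $z^n=\lceil nz\rceil/n$ now proves existence.

Under Assumption~\ref{ass}, the limit in Lemma~\ref{lem:closure} is unique by Proposition~\ref{pro:unique}. Hence, outside a countable set of times, $Z^n(t)\to Z(t)$ and $B^n(t)\vee E(t-S_F)\to B(t)$ in probability. Kolmogorov's maximal inequality, applied conditionally on the arrivals to the variables $\ind\{P_i>t-a_i\}$, gives
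\[
Q^n(t)-\int_{B^n(t)}^{E^n(t)}F^c(t-a_{\lceil nu\rceil})\,du\to0\quad\text{in probability}.
\]
For a.e.\ $u$, $a_{\lceil nu\rceil}\to a(u)$ in probability, and $F$ is continuous at $t-a(u)$ by Assumption~\ref{ass}(i). Since $F^c(t-a(u))=0$ for $u\le E(t-S_F)$, bounded convergence yields $Q^n(t)\to Q(t)$.
\end{proof}

\section{The Comparison of Two Solutions}
\label{sec:unique}

Let $(B,y)$ and $(B',y')$ be solutions with the same data. Primes refer to the second solution, and dots denote derivatives. Put
\begin{gather*}
D=S-S'=K-K',\qquad \epsilon(t)=\sup_{s\le t}|D(s)|,\\
m_t(r)=\Leb\{u\le B(t)\wedge B'(t):\ y(u)\wedge y'(u)\le r<y(u)\vee y'(u)\}.
\end{gather*}
Lemmas~\ref{lem:compare}--\ref{lem:rank} in the appendix bound differences in admissions by the difference $D$ in completions. Here we bound $D$ in turn by the differences in admissions.

\begin{proposition}\label{pro:unique}
Under Assumption~\ref{ass}, the fluid model has at most one solution.
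\end{proposition}
\begin{proof}
By Lemma~\ref{lem:compare}, $\epsilon(t)=0$ implies that $B=B'$ on $[0,t]$ and $y_t=y'_t$ a.e. So it suffices to show that $D\equiv0$. Suppose that $t_0=\inf\{t:D(t)\ne0\}$ is finite. The solutions agree before $t_0$. Service times are positive, so $S(t_0)$ involves only labels with $\tau<t_0$. Hence $D(t_0)=0$, and the solutions agree on $[0,t_0]$.

Let $u_0=B(t_0)$. Put $x=0$ if $u_0=E(t_0)$, and $x=t_0-a(u_0+)$ otherwise. Then $x$ is finite and lies in $[0,S_F]$ by \eqref{eq:B}. Take $\delta$ and $U$ from Definition~\ref{def:regular}, and let $t_1=t_0+h$ with $0<h\le\delta$. By right-continuity, for small $h$ we have $B(t_1),B'(t_1)\le u_0+1$ and
\begin{equation}\label{eq:local}
w(u)\in U\ \text{ for }u_0<u\le B(t_1),\qquad w'(u)\in U\ \text{ for }u_0<u\le B'(t_1).
\end{equation}
We show that $D=0$ on $[t_0,t_1]$ for small $h$, which contradicts the definition of $t_0$.

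Let $\Delta_r(t)=\Leb\{y_t>r\}-\Leb\{y'_t>r\}$. It vanishes for $t\le t_0$, and $\int_0^1\Delta_r\,dr=A-A'$. By \eqref{eq:ASK} and Fubini's theorem,
\begin{equation}\label{eq:D}
D(t)=\int_0^1\int_{(0,h]}\Delta_r(t-v)\,G_r(dv)\,dr,\qquad t\le t_1.
\end{equation}

\noindent\textbf{Case 1}: (O) holds at $x$. We may assume that $\eta=F^c(x+\delta)>0$. By \eqref{eq:local}, the admitted fractions of the labels concerned are at least $\eta$. So \eqref{eq:gap} gives $|B-B'|\le2\epsilon/\eta$ on $[t_0,t_1]$, and
\[
|\Delta_r(s)|\le 2\epsilon(t)/\eta+m_t(r),\qquad s\le t\le t_1.
\]
Write $G_r=G_*+(G_r-G_*)$ in \eqref{eq:D}. Since $|A-A'|\le\epsilon$ by \eqref{eq:compare},
\begin{equation}\label{eq:case1}
\epsilon(t)\le\Big[G_*(h)+\frac2\eta\big(G(h)+G_*(h)\big)\Big]\epsilon(t)+\int_0^1m_t(r)\|G_r-G_*\|_\delta\,dr .
\end{equation}
If $r$ lies strictly between $y(u)$ and $y'(u)$, then $\phi(r)$ lies between $w(u)$ and $w'(u)$ by \eqref{eq:y}. By (O) and Jensen's inequality, the last integral is therefore at most
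\[
\int_{u_0}^{B(t)\wedge B'(t)}\rho\big(|\tau(u)-\tau'(u)|\big)\,du\le\rho\Big(\int_{t_0}^t|B(s)-B'(s)|\,ds\Big)\le\rho(f(t)),
\]
where $f(t)=(2/\eta)\int_{t_0}^t\epsilon(s)\,ds$. For small $h$ the bracket in \eqref{eq:case1} is at most $1/2$. Then $\epsilon\le2\rho(f)$, so $\dot f\le(4/\eta)\rho(f)$ a.e., with $f(t_0)=0$. Osgood's lemma gives $f=0$, and hence $\epsilon(t_1)=0$.

\medskip\noindent\textbf{Case 2}: (D) holds at $x$. Since $x>0$, we have $u_0<E(t_0)$. So $B,B'<E$ on $[t_0,t_1]$ for small $h$. Define
\[
\psi_r(y)=y\ind\{y\le r\},\qquad I_r(t)=\int_0^{B(t)}\psi_r(y(u))\,du,
\]
and let $\beta=\Var_{t_1}D$, which is finite because $S$ and $S'$ are monotone. Lemmas~\ref{lem:max}, \ref{lem:rank} and \ref{lem:compare} give, respectively,
\begin{equation}\label{eq:three}
\Var_{t_1}(A-A')\le\beta,\qquad \Var_{t_1}(I_r-I'_r)\le3\beta+r\,m_{t_1}(r),\qquad\int_0^1m_{t_1}(r)\,dr\le\beta .
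\end{equation}
Let $r_1=F^c(x+\delta)$ and $r_2=F^c((x-\delta)-)>0$, so that $(r_1,r_2)\subset\phi^{-1}(U)$. The labels in \eqref{eq:local} have admitted fractions in $[r_1,r_2]$. For each $v$, the function $r\mapsto\bar G_r(v)$ is locally absolutely continuous on $(0,1]$, with derivative $(G_r(v)-\bar G_r(v))/r$. Therefore
\[
\Gamma_y=y\,\bar G_{r_2}-\int_{r_1}^{r_2}\psi_r(y)\,(G_r-\bar G_r)\,\frac{dr}r,\qquad r_1\le y\le r_2 .
\]
Substituting this in \eqref{eq:ASK} gives, for $t\le t_1$,
\[
D(t)=\int_{(0,h]}(A-A')(t-v)\,\bar G_{r_2}(dv)-\int_{r_1}^{r_2}\int_{(0,h]}(I_r-I'_r)(t-v)\,(G_r-\bar G_r)(dv)\,\frac{dr}r .
\]
Taking total variations and using \eqref{eq:three}, we get
\[
\beta\le\beta\Big[\bar G_{r_2}(h)+3\int_{r_1}^{r_2}\gamma_h(r)\,\frac{dr}r+\esssup_{r_1<r<r_2}\gamma_\delta(r)\Big].
\]
As $h\downarrow0$, the first term in the bracket tends to $0$. So does the second, by \eqref{eq:dini} and dominated convergence. The third is less than $1$. Hence $\beta=0$ for small $h$.

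\medskip\noindent\textbf{Case 3}: (V) holds. Now \eqref{eq:D} reads $D(t)=\int_0^1\int_{t_0}^tg_r(t-s)\Delta_r(s)\,ds\,dr$. By \eqref{eq:compare},
\[
\int_0^1|\Delta_r(s)|\,dr\le\int_0^\infty|y_s-y'_s|\,du\le\Var_sD.
\]
Thus $\Var_tD\le M\int_{t_0}^t\Var_sD\,ds$ on $[t_0,t_1]$, and Gronwall's inequality gives $D=0$ there.
\end{proof}

\section{A Fluid Model with Two Solutions}
\label{sec:example}

We now show that the Dini integral in \eqref{eq:dini} is the right quantity. For a non-decreasing $\omega:(0,1]\to(0,1/2]$, let $\mathcal D_\omega$ be the class of data with the following properties:
\begin{itemize}
\item $N\equiv1$, $z(0)=1$, $S_F=1$ and $G(2)=1$;
\item $E$ is absolutely continuous, and $z$, $F$ and $G$ are continuous;
\item $G_r$ does not depend on $r$ near $r=1$, and $\gamma_1(r)\le\omega(r)$ for a.e.\ $r$.
\end{itemize}

\begin{theorem}[Sharpness]\label{thm:sharp}
The solution is unique for all data in $\mathcal D_\omega$ if and only if
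\[
\int_0^1\omega(r)\,\frac{dr}r<\infty .
\]
If $\omega(r)\ge c/\log(e/r)$ for some $c>0$, then uniqueness fails for some data in $\mathcal D_\omega$ with $F$ uniform on $[0,1]$ and a bounded arrival rate.
\end{theorem}

The data in the last statement satisfy every hypothesis of \cite[Theorem~2.1]{LZ} except independence. The theorem concerns classes of data. We do not claim that Assumption~\ref{ass} is necessary for an individual model, or that its other conditions are optimal.

The construction uses infinitely many rounds accumulating at time $0$, with masses that grow tenfold from one round to the next. In a \emph{slow} round, many services end just after a large group of customers has abandoned. The freed servers give the next round a head start, which makes it \emph{fast}. In a fast round those services end earlier and that group takes the servers, so the next round is slow. There is no first round, and both alternating patterns are possible.

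\begin{proof}
If the integral is finite, then (O) holds at $0$ and (D) holds on $(0,1]$, so Theorem~\ref{thm:main} applies. Assume from now on that it diverges.

\medskip\noindent\textbf{Step 1: the joint law.}
Call $(100^{-j-1},100^{-j}]$ \emph{level} $j$. Let $\pi_0=0$ and
\[
\pi_j=\min\{0.01,\ \omega(100^{-j-1})/2\},\qquad j\ge1.
\]
The sequence $(\pi_j)_{j\ge1}$ is non-increasing and has infinite sum. Choose integers $0=l_0<l_1<\cdots$ with
\[
32\le\sum_{l_{n-1}<j\le l_n}\pi_j\le32.01,
\]
and let $m_n=l_n-l_{n-1}\ge3200$. Choose a convex increasing bijection $\xi$ of $[0,1]$ with
\begin{equation}\label{eq:xi}
\sum_{n\ge1}l_{n+1}\,\xi(100^{-l_{n-1}})<\infty .
\end{equation}
The normalized integral of a positive non-decreasing function that decays fast enough at $0$ will do. If $\omega(r)\ge c/\log(e/r)$, then $\pi_j\ge c'/j$ for some $c'>0$, so the ratios $(l_n+1)/(l_{n-1}+1)$ are bounded. In that case we can and do take $\xi(r)=r$.

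Let $\phi=1-\xi$. Thus $F^c(1-x)=\xi^{-1}(x)$, a concave function of $x\in[0,1]$. Put
\[
\theta_n=\xi(100^{-l_{n-1}}),\qquad\sigma_n=\frac{\xi(100^{-l_n})}{300\,l_n},\qquad h_n=\frac{\sigma_n}{m_n},
\]
and note that $\sigma_n$ decreases in $n$. A customer with rank in level $j$ has a \emph{long} service time with probability $1-\pi_j$, and a \emph{short} one otherwise. Long service times are uniform on $[1,2]$. For $j=l_n+1-i$ with $1\le i\le m_n$, short service times are uniform on
\begin{equation}\label{eq:short}
\big[\theta_n-\sigma_n-(i-2.5)h_n,\ \theta_n-\sigma_n-(i-3)h_n\big]\subset(2\sigma_n,1).
\end{equation}
Both $G_r(1)$ and $\bar G_r(1)$ are at most $\omega(r)/2$, so $\gamma_1\le\omega$. Of the fluid admitted from any label, a fraction at most $0.01$ is short. That fraction is at most $\pi_j$ if $y\le100^{-j}$ and $j\ge1$.

\medskip\noindent\textbf{Step 2: the arrivals and the initial state.}
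For $k\ge5l_1$, define $n(k)$ by $5l_{n(k)}\le k<5l_{n(k)+1}$. Let $\mu_k=10^{-k}$ and $T_k=\sum_{k'\ge k}\theta_{n(k')}$, which is finite by \eqref{eq:xi}. Fix $k_0$ so large that $T_{k_0}\le1/4$ and $\sum_{k\ge k_0}m_{n(k)}\mu_k\le1$.

For $k\ge k_0$, \emph{round} $k$ is the interval $(T_{k+1},T_k]$, so round $k-1$ follows round $k$. When discussing round $k$, we measure \emph{local time} from $T_{k+1}$ and write $n,\mu,m,\theta,\sigma,h$ for $n(k),\mu_k,m_n,\theta_n,\sigma_n,h_n$.

The \emph{expiry time} of a label is its arrival time plus $1$. A label with expiry time $e$ leaves the buffer at some time $t\le e$, and then $y=\xi^{-1}(e-t)$. To round $k$ we attach the following labels.
\begin{itemize}
\item For $1\le i\le m$ and $j=l_n+1-i$, \emph{batch} $i$ has mass $100^j\mu$. Its local expiry times are spread uniformly over $[\xi(100^{-j})-\sigma,\ \xi(100^{-j})]$.
\item The \emph{absorber} has mass $37\mu/\xi^{-1}(h/20)$. Its local expiry times are spread uniformly over $[\theta+h/20,\ \theta+h/10]$.
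\end{itemize}
By convexity, $\xi(100r)\ge100\,\xi(r)$. So these windows are disjoint and occur in the order listed. They come after the window of the absorber of round $k+1$, which ends before local time $\sigma$. Behind all these labels, a \emph{reserve} of mass $2/\xi^{-1}(1/2)$ arrives uniformly over $[-1/4,0]$. There are no other arrivals.

Concavity gives $\xi^{-1}(h/20)\ge100^{-l_n}/(6000\,l_n^2)$. The mass attached to round $k$ is thus $O(k^210^{-3k/5})$. So $E$ is finite and absolutely continuous, and $E(-1)=0$. If $\xi(r)=r$, the arrival rates attached to round $k$ are $O(k^410^{-k/5})$, and hence bounded.

Concavity also shows that a label of batch $i$ leaving at a local time in $[0,2\sigma]$ has
\begin{equation}\label{eq:batch}
\Big(1-\frac1{100m}\Big)100^{-j}\le y\le100^{-j}.
\end{equation}
If the first $i$ batches leave during this interval, they therefore contribute an admitted mass between $(i-0.01)\mu$ and $i\mu$.

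Initially all servers are busy. In round $k$, a mass $m\mu$ of the initial fluid completes service, at constant rate $\mu/h$ during the local interval $[\sigma,2\sigma]$. The rest of the initial fluid completes uniformly over $[1,2]$. This defines $z$, and the data belong to $\mathcal D_\omega$.

\medskip\noindent\textbf{Step 3: estimates for truncated data.}
For $L\ge k_0$, obtain $z^L$ from $z$ by postponing the completions in rounds $k>L$ to $[1,2]$. Then $z^L\to z$ uniformly. Take any solution with $z^L$ in place of $z$. It satisfies $Z\le1$.

Up to time $T_{k_0}$, at least $99\%$ of the admitted fluid is still in service, so $A<2$. The reserve is therefore not exhausted, and $Z=1$ on $[0,T_{k_0}]$. Thus admissions equal completions over every subinterval. Nothing is admitted by time $T_{L+1}$, because $z^L=1$ until after that time and service times are positive.

Let $\Sigma_k$ be the short mass admitted by time $T_k$. Let $\kappa_k(t)$ be the mass admitted by local time $t$ from the first batch of round $k$ and all labels behind it. We claim that
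\begin{equation}\label{eq:induct}
\kappa_k(0)=0,\qquad\Sigma_{k+1}\le3.6\,\mu_k,\qquad k_0\le k\le L.
\end{equation}
This holds for $k=L$. Suppose that it holds for $k$. All labels ahead of the first batch have expired by local time $\sigma$, so
\begin{equation}\label{eq:progress}
\kappa_k(t)\ge\kappa_k(\sigma)+\mu(t-\sigma)/h,\qquad\sigma\le t\le2\sigma .
\end{equation}
By \eqref{eq:batch}, batch $i$ has left entirely by local time $\sigma+ih\le2\sigma$. The batches thus contribute an admitted mass of at least $(m-0.01)\mu$, and a short mass of at most $32.01\mu$. Completions during the round total at most $m\mu+\Sigma_k$. So the other labels contribute an admitted mass of at most $0.01\mu+\Sigma_k$, and
\[
\Sigma_k\le3.6\mu+32.01\mu+0.01\,(0.01\mu+\Sigma_k).
\]
This gives $\Sigma_k\le36\mu=3.6\mu_{k-1}$. The labels outside the batches therefore contribute less than $37\mu$. During the round, the absorber has $y\ge\xi^{-1}(h/20)$, so it is not exhausted by time $T_k$. This proves \eqref{eq:induct} for $k-1$.

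We record two further estimates. First, call fluid of round $k$ \emph{marked} if it is short, is admitted from a batch $i\ge3$, and has rank in level $l_n+1-i$. By \eqref{eq:batch}, the marked mass is at least $0.98\cdot31.98\,\mu>31\mu$.

Second, of the fluid admitted in round $k$, at most $0.38\mu$ completes by local time $2\sigma$. Indeed, the labels outside the batches contribute at most $0.37\mu$. By \eqref{eq:short}, batch fluid can complete so early only if it is short and its rank is at most $100^{-l_n-1}$. Such fluid has mass at most $0.01\mu\sum_{i\ge1}100^{-i}<0.01\mu$.

\medskip\noindent\textbf{Step 4: the rounds alternate.}
Call round $k$ \emph{fast} if $\kappa_k(\sigma)\ge3\mu$, and \emph{slow} if
\[
\kappa_k(t)\le\mu+\mu(t-\sigma)^+/h\qquad\text{for }0\le t\le2\sigma .
\]
By the last estimate of Step 3, a round is slow if the short mass in service at its start is at most $0.5\mu$. In particular, round $L$ is slow. Let $k_0<k\le L$.

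Suppose that round $k$ is fast. By \eqref{eq:progress}, batch $i\ge3$ has left by local time $\sigma+(i-3)h$. By \eqref{eq:short}, all marked fluid completes by local time $\theta$. The short mass in service at $T_k$ is then at most $36\mu-31\mu=0.5\mu_{k-1}$. So round $k-1$ is slow.

Suppose that round $k$ is slow. If a label of batch $i\ge3$ leaves at local time $t$, then $\kappa_k(t)\ge(i-1.01)\mu$. Hence
\[
\sigma+(i-2.01)h\le t\le\sigma+ih .
\]
By \eqref{eq:short}, all marked fluid completes in the local interval $[\theta+0.49h,\ \theta+3h]$. By then the absorber of round $k$ has expired. Since $3h\le\sigma\le\sigma_{n(k-1)}$, we get $\kappa_{k-1}(\sigma_{n(k-1)})\ge31\mu>3\mu_{k-1}$. So round $k-1$ is fast.

\medskip\noindent\textbf{Step 5: two limits.}
Round $k_0$ is slow when $L-k_0$ is even and fast when it is odd. Consider its local interval $[\sigma,\sigma+h/2]$. In the fast case, the first three batches have already left. In the slow case $\kappa_{k_0}\le1.5\mu$, so the second batch has not entirely left. Apply Lemma~\ref{lem:closure}, with $\Lambda^L=du\,\Gamma_{y^L(u)}(dv)$, to each of the two sequences of $L$. We obtain two solutions for the data of Step 2. On an interval of positive length, their functions $B$ differ by at least the mass of the third batch. Their queue lengths therefore differ there too.
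\end{proof}

\appendix
\section{Auxiliary Lemmas}

The first lemma is a form of the minimal-variation property of the play operator in the theory of hysteresis; see \cite{BS}.

\begin{lemma}\label{lem:pursuit}
Let $W$ be Lipschitz and $g$ be of bounded variation on an interval $[0,T]$, with $W(0)=g(0)=0$. If $\dot W\,(W-g)\le0$ a.e., then $\sup|W|\le\sup|g|$ and $\Var W\le\Var g$.
\end{lemma}
\begin{proof}
Let $p<q$, $W(q)>W(p)$ and $0<\eta<W(q)-W(p)$. After the last point of $[p,q]$ at which $W=W(q)-\eta$, we have $\dot W>0$ on a set of positive measure. Hence $g(u)\ge W(q)-\eta$ for some $u\in(p,q)$. The symmetric statement holds if $W(q)<W(p)$. Taking $p=0$ gives the first claim.

For the second, it suffices to consider points $0=u_0<\dots<u_n$ whose increments $W(u_i)-W(u_{i-1})$ have alternating signs $\varsigma_i$. For small $\eta$, choose $v_i\in(u_{i-1},u_i)$ with $\varsigma_i(g(v_i)-W(u_i))\ge-\eta$, and let $v_0=0$. Then
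\[
\Var g\ge\sum_i\varsigma_i\big(g(v_i)-g(v_{i-1})\big)\ge\sum_i|W(u_i)-W(u_{i-1})|-2n\eta .
\]
Let $\eta\downarrow0$.
\end{proof}

The next three lemmas use the notation of Section~\ref{sec:unique} and require only Assumption~\ref{ass}(i). The first bound below is in the spirit of the comparisons of cumulative entries in \cite{KaR,KR}, carried out here label by label.

\begin{lemma}\label{lem:compare}
For every $t\ge0$,
\begin{equation}\label{eq:compare}
\sup_{u\ge0}\Big|\int_0^u(y_t-y'_t)\Big|\le\epsilon(t),\qquad\int_0^\infty|y_t-y'_t|\le\Var_tD .
\end{equation}
If $B(t)>B'(t)$, then
\begin{equation}\label{eq:gap}
0<\int_{B'(t)}^{B(t)}y(u)\,du\le2\epsilon(t).
\end{equation}
\end{lemma}
\begin{proof}
Let $W(u)=\int_0^u(y_t-y'_t)$. Let $g(u)=D(\tau(u)\wedge\tau'(u)\wedge t)$ for $u>0$, and $g(0)=0$. Then $\sup|g|\le\epsilon(t)$ and $\Var g\le\Var_tD$. By Lemma~\ref{lem:pursuit} and symmetry, \eqref{eq:compare} follows if $W(u)\le g(u)$ for a.e.\ $u$ with $y_t(u)>y'_t(u)$.

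For such $u$, let $s=\tau(u)\le t$. By \eqref{eq:y}, $\tau'(u)<s$ would imply $y'_t(u)\ge y_t(u)$. So $\tau'(u)\ge s$ and $g(u)=K(s)-K'(s)$. Outside a null set, \eqref{eq:key2} gives $\int_0^uy_t\le A(s)\le K(s)$. It remains to show that $\int_0^uy'_t\ge K'(s)$.

If $a(u)^+\le s'<\tau'(u)$ and $s'\le t$, then $B'(s')<u\le E(s')$. By \eqref{eq:key1},
\[
\int_0^uy'_t\ge A'(s')\ge K'(s').
\]
When $\tau'(u)>s$, take $s'=s$. When $\tau'(u)=s$, \eqref{eq:y} shows that $w(u)$ is an atom of $F$. Then $w(u)>0$, $E$ is continuous, and $a$ is injective. The atoms of $F$ and the jumps of $K'$ are countable. So, for all but countably many such $u$, the time $s=a(u)+w(u)$ is positive and $K'$ is continuous at $s$. Letting $s'\uparrow s$ completes the proof of \eqref{eq:compare}.

The integral in \eqref{eq:gap} equals $W(B(t))-W(B'(t))\le2\epsilon(t)$. Its integrand is at least $F^c(t-a(u))$, which is positive for $u>B'(t)$.
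\end{proof}

The next lemma rests on the fact that taking running maxima does not increase distances in variation; see Falkowski and S\l omi\'nski \cite{FS}. We include the short argument.

\begin{lemma}\label{lem:max}
If the solutions agree on $[0,t_0]$ and $B,B'<E$ on $[t_0,t_1]$, then $\Var_{t_1}(A-A')\le\Var_{t_1}D$.
\end{lemma}
\begin{proof}
By \eqref{eq:key1}, $A\ge K$ on $[t_0,t_1]$. By \eqref{eq:key2}, $\int_0^uy\le K(\tau(u))$ for a.e.\ $u$ with $y(u)>0$. Hence $A(t)=A(t_0)\vee\sup_{[t_0,t]}K$ on this interval, and likewise for $A'$.

On a grid $t_0=s_0<\dots<s_n=t_1$, put
\[
M_i=A(t_0)\vee\max_{j\le i}K(s_j),\qquad J_i=M_i-K(s_i),\qquad x_i=M_{i-1}-K(s_i).
\]
Then $J_i=x_i^+$ and $M_i-M_{i-1}=x_i^-$. Therefore
\[
|J_i-J'_i|+|(M_i-M'_i)-(M_{i-1}-M'_{i-1})|=|x_i-x'_i|\le|J_{i-1}-J'_{i-1}|+|D(s_i)-D(s_{i-1})| .
\]
Since $J_0=J'_0$, summation bounds the variation of $M-M'$ by $\Var_{t_1}D$. Now fix a partition and take nested grids containing it, with mesh tending to $0$. By right-continuity of $K$ and $K'$, the discrete maxima converge to $A$ and $A'$ at the partition points. The claim follows.
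\end{proof}

\begin{lemma}\label{lem:rank}
For $t\ge0$ and $0<r<1$,
\[
\Var_t(I_r-I'_r)\le2\Var_t(A-A')+\Var_tD+r\,m_t(r).
\]
\end{lemma}
\begin{proof}
Fill the jumps of the curve $s\mapsto(s,A(s),A'(s))$, $0\le s\le t$, with line segments, including the jump from the origin at $s=0$. Parametrize the resulting curve by the sum $\theta$ of its coordinates. This gives non-decreasing Lipschitz functions $s(\theta),\alpha(\theta),\alpha'(\theta)$ with
\[
\int|\dot\alpha-\dot\alpha'|\,d\theta=\Var_t(A-A').
\]
Let $\ell(p)=\inf\{u\ge0:\int_0^uy\ge p\}$ and $b=\ell(\alpha)$, and define $b'$ likewise. The map $\ell$ pushes Lebesgue measure forward to $y(u)\,du$, so
\[
\int_0^b\psi_r(y(u))\,du=\int_0^\alpha\ind\{y(\ell(p))\le r\}\,dp .
\]
Hence $H=\int_0^b\psi_r(y)-\int_0^{b'}\psi_r(y')$ is Lipschitz in $\theta$, and a.e.
\[
\dot H=\chi\dot\alpha-\chi'\dot\alpha',\qquad\chi=\ind\{y(b)\le r\},\quad\chi'=\ind\{y'(b')\le r\}.
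\]
At $\theta=s+A(s)+A'(s)$ we have $H=I_r(s)-I'_r(s)$. It therefore suffices to bound $\Var H$. Define
\[
W(\theta)=\int_0^\theta(\chi-\chi')(\dot\alpha\wedge\dot\alpha'),\qquad e(\theta)=\int_0^{b\wedge b'}\big(\psi_r(y)-\psi_r(y')\big)\,du .
\]
Since $|\dot H-\dot W|\le|\dot\alpha-\dot\alpha'|$, we have $\Var(H-W)\le\Var_t(A-A')$.

Consider a point $\theta$ with $\dot\alpha,\dot\alpha'>0$, and write $s=s(\theta)$. For every $\tilde s<s$ we have $A(\tilde s)<\alpha\le A(s)$, so $\tau(b)=s$. Likewise $\tau'(b')=s$. If $b>b'$, then
\[
y(b)\ge F^c(s-a(b))\ge F^c\big((s-a(b'))-\big)\ge y'(b').
\]
The middle inequality holds because $F$ is continuous or $a$ is strictly increasing.

Now, a.e., $\dot W>0$ implies $y(b)\le r<y'(b')$. This forces $b\le b'$, and hence $H\le e$. Symmetrically, $\dot W<0$ implies $H\ge e$. So Lemma~\ref{lem:pursuit} applies with $g=e+W-H$, and gives
\[
\Var H\le\Var W+\Var(H-W)\le\Var e+2\Var_t(A-A').
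\]
Finally, $|\psi_r(y)-\psi_r(y')|\le|y-y'|+r\ind\{y\wedge y'\le r<y\vee y'\}$. By \eqref{eq:compare}, $\Var e\le\Var_tD+r\,m_t(r)$.
\end{proof}

The last lemma does not use Assumption~\ref{ass}. For each $n$, let $E^n$ on $\R$ and $B^n\le E^n$ on $\R_+$ be non-negative, non-decreasing and right-continuous, with inverses $a^n$ and $\tau^n$ as in Section~\ref{sec:model}. Put $y^n=F^c(\tau^n-a^n)$ where $\tau^n<\infty$, and $y^n=0$ elsewhere. Let $\Lambda^n$ be a measure on $\R_+\times[0,\infty]$ whose first marginal is at most Lebesgue measure. Given functions $z^n$, set
\[
A^n(t)=\Lambda^n\{\tau^n(u)\le t\},\qquad S^n(t)=\Lambda^n\{\tau^n(u)+v\le t\},\qquad Z^n=z^n+A^n-S^n .
\]

\begin{lemma}\label{lem:closure}
Suppose that
\begin{itemize}
\item[\rm(i)] $E^n\to E$ and $z^n\to z$ outside a countable set;
\item[\rm(ii)] $\Lambda^n(du,dv)-du\,\Gamma_{y^n(u)}(dv)\to0$ vaguely on $\R_+\times[0,\infty]$;
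\item[\rm(iii)] $B^n(t)<E^n(t)$ implies $Z^n(t)\ge N(t)-1/n$, and $A^n(t_2)>A^n(t_1)$ implies $Z^n(t_2)\le\max_{[t_1^+,t_2]}N$.
\end{itemize}
Then there are a solution $(B,y)$ and a subsequence along which $B^n\vee E(\cdot-S_F)\to B$, $A^n\to A$ and $S^n\to S$ at all positive continuity points of the respective limits.
\end{lemma}
\begin{proof}
By Helly's theorem, a subsequence of $B^n$ converges to a non-decreasing, right-continuous $B^\circ\le E$ at its positive continuity points. Let $\tau^\circ$ be the inverse of $B^\circ$, and $w^\circ=\tau^\circ-a$. Then $\tau^n\to\tau^\circ$ and $a^n\to a$ outside a countable set. Along a further subsequence, $y^n$ has a weak-$*$ limit $y$ in $L^\infty(\{\tau^\circ<\infty\})$. Set $y=0$ elsewhere.

For a.e.\ $u$ with $\tau^\circ(u)<\infty$, the distance from $y^n(u)$ to the interval
\[
J(u)=[F^c(w^\circ(u)),\ F^c(w^\circ(u)-)]
\]
tends to $0$. So $y(u)\in J(u)$, after a modification on a null set. The map $p\mapsto\Gamma_p$ is Lipschitz in total variation. It is affine on $J(u)$, because $\phi$ is constant on the interior of $J(u)$. Replacing $y^n(u)$ by its nearest point in $J(u)$ and using (ii), we conclude that
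\[
\Lambda^n\to\Lambda:=du\,\Gamma_{y(u)}(dv)\qquad\text{weakly on }[0,B^\circ(T)]\times[0,\infty],\text{ for every }T.
\]
The restriction to this set is justified by the bound on the first marginals.

Put $A(t)=\Lambda\{\tau^\circ(u)\le t\}$, $S(t)=\Lambda\{\tau^\circ(u)+v\le t\}$ and $Z=z+A-S$. For $t<T$, the labels beyond $B^\circ(T)$ contribute $o(1)$ to $A^n(t)$ and $S^n(t)$. Also, $\tau^n(u_n)\to\tau^\circ(u)$ whenever $u_n\to u>0$ and $\tau^\circ$ is continuous at $u$. The extended continuous mapping theorem thus gives $A^n\to A$ and $S^n\to S$ at continuity points. Hence $Z^n\to Z$ outside a countable set.

If $B^\circ(t)<E(t)$, the same inequality holds on a right neighbourhood of $t$. Then (iii) and right-continuity give $Z(t)\ge N(t)$. If $t$ is in the support of $dA$, apply (iii) with $t_1<t<t_2$ outside the exceptional set, and let $t_1\uparrow t$ and $t_2\downarrow t$. This gives $Z(t)\le N(t)$.

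Finally, let $B=B^\circ\vee E(\cdot-S_F)$, so that $\tau=\tau^\circ\wedge(a+S_F)$. Where $\tau\ne\tau^\circ$, we have $w=S_F$ and $y=0$. So \eqref{eq:B} and \eqref{eq:y} hold, and $A$ and $S$ are given by \eqref{eq:ASK}. Since $dA$ is the image of $y(u)\,du$ under $\tau$, the preceding paragraph gives \eqref{eq:nonidle} and \eqref{eq:cap}. The convergence to $B$ holds outside a countable set, and hence at all positive continuity points by monotonicity.
\end{proof}

\end{document}
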